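# On the Origin of Automatic Pruning in Gamma–Poisson Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Gamma–Poisson model is fitted by maximum marginal likelihood with too many topics, the superfluous columns of the dictionary appear to vanish. This effect has been attributed to a sparsity penalty hidden in the marginal likelihood, but whether it recovers the number of topics has remained open. We show that for correctly specified data it does not. As documents grow long, the exact maximizer generically keeps too many columns with probability tending to one. As the number of documents grows, the superfluous columns shrink at the parametric rate, but they all vanish with limiting probability at most $1/2$, and with positive probability none of them does. The variational approximation used in practice behaves differently. Its fixed points obey a hard threshold on the column norms. For shape parameters of at least $1/2$, its maximizer recovers the exact number of topics from long documents, uniformly in their number.

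## 1 Introduction

The Gamma–Poisson model is a standard probabilistic form of non-negative matrix factorization (NMF) for count data [1, 2, 3]. It describes a term-document matrix as $X\sim\mathrm{Poisson}(WH)$, where the columns of the dictionary $W$ are topics and the topic weights $H$ have independent Gamma priors. As in any factorization, the number of columns has to be chosen.

Dikmen and Févotte [5] proposed to integrate out $H$ and to maximize the marginal likelihood of $W$, using variational or Monte Carlo expectation-maximization (EM). They observed that superfluous columns were driven to zero, although $W$ carries neither a prior nor a penalty. Filstroff, Lumbreras and Févotte [6] later found a closed form for the marginal likelihood. Its negative logarithm contains the term

$$\alpha\sum_k\log(1+\|w_k\|_1) \tag{1}$$

for every document, where $\alpha$ is the shape of the prior. They explained the pruning by the resemblance of (1) to a group-sparsity penalty. However, the rest of the likelihood also depends on the column norms. To our knowledge, no theorem says how many columns survive, for either the exact or the variational estimator.

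In this paper, we answer this question for data generated by the model with $K_0$ topics and fitted with $K>K_0$ topics. Our contributions are as follows.

1. For a fixed number of increasingly long documents and almost every true dictionary, the exact maximizer has more than $K_0$ non-zero columns with probability tending to one (Theorem 4.1).
2. For $D\to\infty$ documents, its superfluous columns have norm $O_P(D^{-1/2})$. The probability that all of them vanish converges to a number in $(0,1/2]$. The probability that none vanishes stays bounded away from zero (Theorem 4.2).
3. On every data set, each non-zero column of a fixed point of variational EM obeys an explicit lower bound on its norm, which grows as the fit improves (Lemma 5.1).
4. For $\alpha\ge1/2$, the variational maximizer has exactly $K_0$ non-zero columns with probability tending to one as documents grow long, uniformly in $D$. It is also consistent as $D\to\infty$ whenever the expected document length is large enough (Theorem 5.2).

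Thus two different effects have been described as pruning. Marginalization makes superfluous columns small, while consistent exact pruning comes from the mean-field approximation.

## 2 Related work

**Pruning in variational inference.** MacKay [11] pointed out that variational approximations can remove degrees of freedom that exact inference retains. For Gaussian matrix factorization, Nakajima et al. [13] used an analytic solution to give conditions for exact rank recovery. No such solution is available in the Poisson case.

With priors on both factors, the leading term of the variational free energy is known for latent Dirichlet allocation [12] and NMF [9], and the exact free energy has been bounded in [8]. Steps 1 and 3 in Appendix C are Stirling expansions of the kind used in [9, 12]. Such expansions cannot distinguish a bounded column from a zero column, which is the distinction studied here.

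**The Gamma–Poisson model.** The variational bound is derived in [1, 3]. We use the multiplicative form of its updates given by Geiger and Park [7, Appendix E], with their rate parameters exchanged for column norms. They also test a penalty by rescaling, and find that a Lasso term induces no sparsity in normalized NMF [7, Lemma 6.1]. Optimality under rescaling enters our proofs through Lemmas 3.1 and 3.2. Identification of the model through cumulants is studied in [14].

**Boundary asymptotics.** The first-order part of Theorem 4.2 follows the classical treatment of parameters on a boundary [4, 15]. At that order only the sum of the superfluous columns is visible, so counting them requires a further expansion. The first-order conditions on zero patterns in Appendix A are related to the rigidity theory of NMF [10].

## 3 Preliminaries

The data $X\in\mathbb N_0^{V\times D}$ has columns $x_d$, called documents. We write $|\cdot|$ for the entrywise $\ell_1$ norm, $\odot$ for the entrywise product, and $\langle f_d\rangle=D^{-1}\sum_d f_d$ for an average over documents. The generalized Kullback–Leibler divergence is

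$$\mathrm{KL}(x\|\lambda)=\sum_v \Big(x_v\log\frac{x_v}{\lambda_v}-x_v+\lambda_v\Big).$$

The mass function of independent Poisson variables satisfies $\mathrm{Poi}(x|\lambda)=\mathrm{Poi}(x|x)\,e^{-\mathrm{KL}(x\|\lambda)}$. Ratios whose numerator is a zero count are set to zero.

### 3.1 Gamma–Poisson model

Let $\alpha>0$ and let $W\in\mathbb R_+^{V\times K}$ have columns $w_k$. A document is generated in three steps.

1. Draw $h_1,\dots,h_K$ independently from $\pi=\mathrm{Gamma}(\alpha,1)$.
2. Draw $z_{vk}\sim\mathrm{Poisson}(w_{vk}h_k)$ independently.
3. Set $x_v=\sum_k z_{vk}$.

Other rate parameters can be absorbed into the column norms. Given $z$, the $h_k$ are independent Gamma variables with shapes $\alpha+\sum_vz_{vk}$ and rates $1+|w_k|$. The marginal distribution $p_W(x)=\mathbb E\,\mathrm{Poi}(x|Wh)$ has the generating function

$$\sum_x p_W(x)\prod_v(1+s_v)^{x_v}=\prod_k(1-w_k\cdot s)^{-\alpha},\qquad s\in[-1,0]^V. \tag{2}$$

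Statements about random data refer to $D$ independent documents drawn with the dictionary $cW^*$. Here $W^*\in(0,\infty)^{V\times K_0}$ with $K_0\geq1$, and $c>0$ controls the expected document length. The quantities $V,K,K_0,\alpha$ and $W^*$ are fixed. The results hold for every measurable choice of the maximizers below.

### 3.2 Maximum marginal likelihood

The exact estimator maximizes $\langle\log p_W(x_d)\rangle$ over $\mathbb R_+^{V\times K}$. We denote its number of non-zero columns by $\hat K_{\rm ML}$. Let $\mathbb E_d$ be the posterior expectation given $x_d$, and let $\lambda=Wh$.

**Lemma 3.1.** *A maximizer exists, and every maximizer satisfies*

$$\mathbb E_d[h_k]-\alpha=\sum_v w_{vk}\,\mathbb E_d\big[h_k(x_{vd}/\lambda_v-1)\big], \tag{3}$$

$$\big\langle\mathbb E_d[h_k(x_{vd}/\lambda_v-1)]\big\rangle\le0,\quad\text{with equality if }w_{vk}>0. \tag{4}$$

*Moreover, $\langle\mathbb E_d h_k\rangle=\alpha$ and $\alpha\sum_kw_k=\langle x_d\rangle$. If some column is zero, then*

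$$\big\langle\mathbb E_d[x_{vd}/\lambda_v-1]\big\rangle\le0\quad\text{for all }v. \tag{5}$$

*Proof.* Each $p_W(x)$ is continuous in $W$ and tends to zero as $|W|\to\infty$, so a maximizer exists. Identity (3) follows by integrating the $h_k$-derivative of $h_k^{\alpha}e^{-h_k}\mathrm{Poi}(x_d|Wh)$. The left side of (4) is the derivative of the objective in $w_{vk}$.

Averaging (3) and using (4) gives $\langle\mathbb E_dh_k\rangle=\alpha$. Multiplying (4) by $w_{vk}$ and summing over $k$ then gives the formula for $\sum_kw_k$. If $w_k=0$, then $h_k$ is independent of the data and of $\lambda$, so (4) reduces to (5). ∎

### 3.3 Variational EM

The mean-field approximation uses a multinomial factor for each vector $(z_{vkd})_k$ and a Gamma factor $q_{kd}$, with shape $\beta_{kd}$ and rate $b_{kd}$, for each $h_{kd}$. With $\psi$ the digamma function, define

$$\bar h_{kd}=\frac{\beta_{kd}}{b_{kd}},\qquad \tilde h_{kd}=\frac{e^{\psi(\beta_{kd})}}{b_{kd}},\qquad R_{vd}=\frac{x_{vd}}{(W\tilde H)_{vd}}.$$

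The first two quantities are the arithmetic and geometric means of $q_{kd}$. Once the multinomial factors are optimized, the variational lower bound equals a constant minus $\sum_dF_d$, where

$$F_d=\mathrm{KL}(x_d\|W\tilde h_d)+\sum_k\Big(|w_k|(\bar h_{kd}-\tilde h_{kd})+\mathrm{KL}(q_{kd}\|\pi)\Big). \tag{6}$$

All terms in (6) are non-negative. For a Gamma distribution $q$ with shape $\beta$ and mean $\bar h$,

$$\begin{aligned}\mathrm{KL}(q\|\pi)&=\chi(\beta)+\bar h-\alpha\log\bar h+\log\Gamma(\alpha),\\ \chi(\beta)&=(\beta-\alpha)\psi(\beta)-\log\Gamma(\beta)-\beta+\alpha\log\beta.\end{aligned} \tag{7}$$

Stirling's formula gives $\chi(\beta)=\frac12\log\beta+O(1)$ on $[\alpha,\infty)$, and $\chi(\beta)\to\infty$ as $\beta\to0$.

The variational estimator minimizes $\langle F_d\rangle$ over $W$ and all $q_{kd}$. We denote its number of non-zero columns by $\hat K_{\rm VB}$. The fixed points of variational EM are the solutions of

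$$\beta_{kd}=\alpha+\tilde h_{kd}\sum_vw_{vk}R_{vd},\qquad b_{kd}=1+|w_k|,\qquad w_{vk}=w_{vk}\frac{\langle\tilde h_{kd}R_{vd}\rangle}{\langle\bar h_{kd}\rangle}, \tag{8}$$

see [5] and [7, Appendix E].

**Lemma 3.2.** *A minimizer exists, and every minimizer is a fixed point. Every fixed point satisfies*

$$\langle\bar h_{kd}\rangle=\alpha,\qquad \alpha\sum_kw_k=\langle x_d\rangle,\qquad \alpha\le\beta_{kd}\le\alpha+|x_d|.$$

*Proof.* By (7), a sublevel set confines each pair $(\beta_{kd},\bar h_{kd})$ to a compact subset of $(0,\infty)^2$. On this subset $\bar h_{kd}-\tilde h_{kd}$ is bounded away from zero, so (6) also bounds $W$. Lower semicontinuity gives a minimizer. It satisfies (8), because each update is the unique optimum of the bound in its block of variables.

Summing the last equation of (8) over $v$ gives

$$|w_k|\langle\bar h_{kd}\rangle=\langle\beta_{kd}\rangle-\alpha=(1+|w_k|)\langle\bar h_{kd}\rangle-\alpha,$$

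so $\langle\bar h_{kd}\rangle=\alpha$. Summing it over $k$ gives the second identity. The bounds on $\beta_{kd}$ follow from $0\le w_{vk}\tilde h_{kd}R_{vd}\le x_{vd}$. ∎

## 4 Pruning by the marginal likelihood

Lemma 3.1 already casts doubt on reading (1) as a penalty. The linear part of (1) is $\alpha|W|$, and at a maximizer this equals the mean document length, however many columns are active. There are also data sets on which nothing is ever pruned.

**Example.** Suppose that every document consists of one word, and put $t_k=|w_k|/(1+|w_k|)$. By (2), a document has length one with probability

$$\alpha\Big(\sum_kt_k\Big)\prod_k(1-t_k)^\alpha.$$

For any non-zero $t$, the conditional distribution of the word can be matched to the empirical one by choosing the directions of the columns. For a fixed sum, the product above is largest exactly when all $t_k$ are equal. Hence $\hat K_{\rm ML}=K$ for every $K$.

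Too many columns also survive on typical data from the model. We begin with long documents.

**Theorem 4.1.** *Let $\alpha>0$, and fix $D$ with $K_0<\min(V,D,K)$. For Lebesgue-almost every $W^*$,*

$$\lim_{c\to\infty}\mathbb P(\hat K_{\rm ML}>K_0)=1.$$

The proof is given in Appendix A. It shows that at a fit with $K_0$ columns, the vector in (5), suitably scaled, converges to a non-zero Gaussian vector orthogonal to the columns of $W^*$. Such a vector has entries of both signs, which is incompatible with (5).

For many documents, the superfluous columns become small, but their number remains random.

**Theorem 4.2.** *Let $\alpha>0$ and $K>K_0$, let the columns of $W^*$ be distinct, and fix $c$. As $D\to\infty$, the following hold.*

1. *After a permutation of its columns, the maximizer equals $(cW^*,0)+O_P(D^{-1/2})$.*
2. *There is a centered non-degenerate Gaussian vector $Z\in\mathbb R^V$, given in (13), such that*
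$$\mathbb P(\hat K_{\rm ML}=K_0)\to\mathbb P(Z_v<0\text{ for all }v)\in(0,1/2].$$
3. *$\liminf\mathbb P(\hat K_{\rm ML}=K)>0$.*
4. *$\mathbb P(K_0+V<\hat K_{\rm ML}<K)\to0$.*

The proof is given in Appendix B. By the first statement, counting the columns with norm above $D^{-1/4}$ estimates $K_0$ consistently. This is the sense in which the exact estimator regularizes itself.

The reason is that (2) determines the linear factors $1-w_k\cdot s$ with their multiplicities. A topic therefore cannot be split into two proportional columns without changing the distribution, whereas in ordinary NMF such a split leaves the fit unchanged.

**Example.** For $V=1$ and $K\ge K_0+2$, the limit law does not depend on $\alpha$ or $W^*$. The values $K_0$, $K_0+1$ and $K$ have probabilities $1/2$, $1/4$ and $1/4$ (see the end of Appendix B).

## 5 Pruning by the variational bound

In the update of $W$ in (8), a column is credited with its geometric mean $\tilde h$ and charged for its arithmetic mean $\bar h$. The gap between the two does not close as the column tends to zero. This produces a hard threshold.

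**Lemma 5.1.** *Let $\alpha>0$. For every data set, every fixed point of (8) satisfies*

$$\langle\tilde h_{kd}\rangle\le\alpha\Big(1-\frac1{(2\alpha+1)(1+|w_k|)}\Big). \tag{9}$$

*If $W\tilde H\ge(1-\varepsilon)X$ entrywise for some $\varepsilon\in(0,1)$, then for every $k$,*

$$w_k=0\qquad\text{or}\qquad |w_k|\ge\frac1{(2\alpha+1)\varepsilon}-1.$$

*Proof.* We use the standard inequalities $\psi(\beta)\le\log\beta-1/(2\beta)$ and $1-e^{-u}\ge u/(1+u)$. For $\beta\ge\alpha$, they give

$$\beta-e^{\psi(\beta)}\ge\frac{\beta}{2\beta+1}\ge\frac{\alpha}{2\alpha+1}.$$

Dividing by $1+|w_k|$, averaging, and using $\langle\bar h_{kd}\rangle=\alpha$ proves (9). If $w_{vk}>0$, then (8) gives

$$\alpha=\langle\tilde h_{kd}R_{vd}\rangle\le\frac{\langle\tilde h_{kd}\rangle}{1-\varepsilon}.$$

Combining this with (9) proves the second claim. ∎

The lemma rules out small columns. Large superfluous columns are ruled out by (7), because for $\alpha\ge1/2$ each column costs at least $\frac12\log(1+|w_k|)-O(1)$ per document. Together, the two effects select the number of topics.

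**Theorem 5.2.** *Let $\alpha\ge1/2$ and $K\ge K_0$, and let $W^*$ have rank $K_0$. Then*

$$\lim_{c\to\infty}\ \sup_{D\ge K_0}\mathbb P(\hat K_{\rm VB}\ne K_0)=0.$$

*Moreover, there is a $c_0$ such that for each $c\ge c_0$, almost surely $\hat K_{\rm VB}=K_0$ for all sufficiently large $D$.*

The proof is given in Appendix C. When the assumptions of Theorems 4.1 and 5.2 both hold, the two results apply to the same data. With probability tending to one, the exact estimator then has the wrong number of columns and its approximation has the right one.

## 6 Conclusion

For correctly specified data, maximum marginal likelihood in the Gamma–Poisson model does not select the number of topics consistently, although it shrinks superfluous columns at the parametric rate. The mean-field approximation adds a hard threshold, which makes the selection consistent for sufficiently long documents.

The three theorems concern global optima with a known common shape and a fixed vocabulary, whereas Lemma 5.1 holds for all data and all fixed points. We have not treated variational consistency for $\alpha<1/2$. Nor have we treated misspecified data, on which the exact estimator may prune more often.

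## A Marginal likelihood for long documents

In this section, we prove Theorem 4.1. Let $H^*$ be the true topic weights and let $M=W^*H^*$. Let $\mathcal M$ be the manifold of $V\times D$ matrices of rank $K_0$, and let $\mathcal T$ be its tangent space at $M$. Its orthogonal complement is

$$\mathcal T^\perp=\{\rho:\ W^{*\top}\rho=0,\ \rho H^{*\top}=0\}.$$

We write $P$ for the orthogonal projection onto $\mathcal T^\perp$. The fitted factors may have zero entries even though the true ones do not. The following lemma deals with this.

**Lemma A.1.** *For almost every $W^*$, the following holds almost surely. The matrix $M$ has rank $K_0$, and for every non-negative factorization $M=UH$ with inner dimension $K_0$, the linear map*

$$\mathcal L_{U,H}(\rho)=\big(U\odot(\rho H^\top),\ H\odot(U^\top\rho),\ P(M\odot\rho)\big)$$

*is injective.*

*Proof.* Almost every pair $(W^*,H^*)$ has full rank. Multiplication is a submersion from the set of full-rank pairs to $\mathcal M$. Restrict it to the non-negative pairs with a given zero pattern, which form an open subset of a coordinate subspace.

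By Sard's theorem, the critical values of these finitely many restrictions form a null set in $\mathcal M$. Its preimage under a submersion is null. Since $H^*$ has a density, Fubini's theorem shows that for almost every $W^*$, the matrix $M$ is almost surely a regular value of all the restrictions.

Now let $\mathcal L_{U,H}(\rho)=0$. The first two components say that $\rho$ is orthogonal to $\dot UH+U\dot H$ whenever $\dot U$ and $\dot H$ vanish on the zeros of $U$ and $H$. By regularity, these matrices fill $\mathcal T$, so $\rho\in\mathcal T^\perp$. The third component then gives $\sum_{v,d}M_{vd}\rho_{vd}^2=0$. Since $M$ is positive, $\rho=0$. ∎

*Proof of Theorem 4.1.* Condition on an $H^*$ for which Lemma A.1 holds and whose row space does not contain the all-ones vector $\mathbf 1\in\mathbb R^D$. Since $D>K_0$, this excludes only a null set.

Take any sequence $c\to\infty$. By the central limit theorem and Skorokhod's representation theorem, we may assume that $(X-cM)/\sqrt c\to\Xi$ almost surely, where $\Xi$ is a non-degenerate Gaussian matrix.

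**Step 1: the limiting residual.** The map $\rho\mapsto P(M\odot\rho)$ is positive definite on $\mathcal T^\perp$. Hence there is a unique $\rho_\infty\in\mathcal T^\perp$ with $P(M\odot\rho_\infty)=P\Xi$, and it is a non-degenerate Gaussian element of $\mathcal T^\perp$.

Choose $a\ne0$ orthogonal to the columns of $W^*$, and $a'$ orthogonal to the rows of $H^*$ with $a'\cdot\mathbf 1\ne0$. Then $aa'^\top\in\mathcal T^\perp$ does not annihilate $\mathbf 1$, so $\rho_\infty\mathbf 1\ne0$ almost surely. This vector is orthogonal to the positive columns of $W^*$. Therefore, almost surely,

$$\rho_\infty\mathbf 1\text{ has a positive entry.} \tag{10}$$

Fix such an outcome, and suppose that $\hat K_{\rm ML}\le K_0$ along a subsequence. Delete $K-K_0$ zero columns from the maximizer and write the remaining matrix as $cU_c$. Let $H_c$ be the matrix with columns $\mathbb E_dh$. Both matrices are bounded by Lemma 3.1, so we may assume that $U_c\to U$ and $H_c\to H$.

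**Step 2: posterior concentration.** On a cube of side $c^{-1/2}$ around $h_d^*$, we have $\mathrm{KL}(x_d\|cW^*h)=O(1)$. Integrating over this cube shows that $p_{cW^*}(x_d)$ is at least of order $c^{-(V+K_0)/2}$. The maximized likelihood is a product of factors that are at most one, so each factor is at least $c^{-B}$ for a constant $B$. Thus the posterior has density at most $c^Be^{-\mathrm{KL}(x_d\|\lambda)}$ with respect to the prior.

Put $t_v=\lambda_v/x_{vd}$ and $\varphi(t)=t-1-\log t$, so that $\mathrm{KL}(x_d\|\lambda)=\sum_vx_{vd}\varphi(t_v)$. Let

$$\Omega_d=\{h:\mathrm{KL}(x_d\|\lambda)\le\log^2c\},\qquad \varepsilon=c^{-1/2}\log c.$$

All counts are of order $c$, so $t_v=1+O(\varepsilon)$ on $\Omega_d$. Outside $\Omega_d$, and once all counts are at least two,

$$e^{-\mathrm{KL}(x_d\|\lambda)}\le e^{-\frac12\log^2c}\,e^{-\varphi(t_v)}.$$

The function $(t+1/t)e^{-\varphi(t)}=(t^2+1)e^{1-t}$ is bounded, and the prior has a finite mean. It follows that

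$$\mathbb E_d\big[(1+|h|)(t_v+1/t_v)\,\mathbb 1_{h\notin\Omega_d}\big]=o(\varepsilon^2).$$

The complement of $\Omega_d$ is therefore negligible in all expectations below.

In particular, $U_cH_c=M+O(\varepsilon)$. Hence $UH=M$, and $U$ has full column rank. This in turn gives $h-\mathbb E_dh=O(\varepsilon)$ on $\Omega_d$.

**Step 3: the optimality conditions.** Define

$$(\rho_c)_{vd}=\sqrt c\;\mathbb E_d[x_{vd}/\lambda_v-1].$$

Since $\sqrt c\,\varepsilon^2\to0$, Step 2 gives

$$\sqrt c\;\mathbb E_d[h_k(x_{vd}/\lambda_v-1)]=(H_c)_{kd}(\rho_c)_{vd}+o(1).$$

Inserting this into (4) gives $U_c\odot(\rho_cH_c^\top)\to0$. Inserting it into (3), whose left side is bounded, gives $H_c\odot(U_c^\top\rho_c)\to0$.

On $\Omega_d$, we also have $x_{vd}/\lambda_v-1=(x_{vd}-\lambda_v)/(cM_{vd})+O(\varepsilon^2)$. Therefore

$$M\odot\rho_c=\Xi-\sqrt c\,(U_cH_c-M)+o(1).$$

The matrix $U_cH_c$ lies on $\mathcal M$ at distance $O(\varepsilon)$ from $M$, so $P(U_cH_c-M)=O(\varepsilon^2)$. Altogether,

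$$\mathcal L_{U_c,H_c}(\rho_c)\to(0,0,P\Xi)=\mathcal L_{U,H}(\rho_\infty).$$

The maps $\mathcal L_{U_c,H_c}$ converge to the injective map $\mathcal L_{U,H}$, and hence $\rho_c\to\rho_\infty$.

The maximizer has a zero column, so (5) gives $\rho_c\mathbf 1\le0$. This contradicts (10). Thus almost surely $\hat K_{\rm ML}>K_0$ eventually. Dominated convergence, including over $H^*$, completes the proof. ∎

## B Marginal likelihood for many documents

In this section, we prove Theorem 4.2. We absorb $c$ into $W^*$ and write $p_*=p_{W^*}$. A dictionary is written as $W=(A,y_1,\dots,y_{K-K_0})$, and we call the $y_j$ its extra columns. Let $\Theta$ be a small compact convex neighborhood of $(W^*,0)$ in $\mathbb R_+^{V\times K}$, on which the entries of $A$ are bounded away from zero.

For functions on $\mathbb N_0^V$, extended by zero, define

$$\Delta_vf(x)=f(x-e_v)-f(x).$$

The operator $\Delta_v$ multiplies a generating function as in (2) by $s_v$. It also satisfies $\partial_{\lambda_v}\mathrm{Poi}(\cdot|\lambda)=\Delta_v\mathrm{Poi}(\cdot|\lambda)$.

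**Lemma B.1.** *There is a constant $B$ such that $p_W(x-e_v)\le Bp_W(x)$ for all $W\in\Theta$ and all $x,v$. If $f$ is obtained from $p_W$ by taking $r$ partial derivatives in $W$ and $j$ differences, then*

$$|f(x)|\le(B+1)^{r+j}(\alpha+|x|+r)^r\,p_W(x).$$

*If $r+j\ge1$, then also $\sum_xf(x)=0$.*

*Proof.* In the model with dictionary $A$, the conditional distribution of $h$ given $z$ yields

$$(x_v+1)\frac{p_A(x+e_v)}{p_A(x)}=\mathbb E[(Ah)_v\mid x]\ge(\alpha+|x|)\min_k\frac{a_{vk}}{1+|a_k|}.$$

This proves the first claim for $p_A$. The inequality is preserved under convolution with the distribution of the counts from the extra columns, so it holds for $p_W$.

An $r$-th derivative of $p_W$ consists of $r$ differences applied to the function $p_W(x)\,\mathbb E[h_{k_1}\cdots h_{k_r}\mid x]$. Conditioning on $z$ bounds this posterior moment by $(\alpha+|x|+r)^r$, which gives the second claim. Finally, the difference of a summable function sums to zero. ∎

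All moments of $p_*$ are finite. The lemma therefore provides integrable bounds, uniform on $\Theta$, for all Taylor expansions below. It also gives the usual information identities.

Let $\sigma_0=\nabla_A\log p_A$ at $A=W^*$. For $r\ge1$, let $\sigma_r$ be the symmetric tensor with entries $\Delta_{v_1}\cdots\Delta_{v_r}p_*/p_*$. All these functions have mean zero under $p_*$.

**Lemma B.2.** *The entries of $\sigma_0$, $\sigma_1$ and the upper triangle of $\sigma_2$ have a non-singular joint covariance matrix.*

*Proof.* Since $p_*$ is positive everywhere, a singular covariance would give a linear relation between these functions. Multiply the relation by $p_*$, take generating functions, and divide by (2). This gives an identity of rational functions

$$\sum_{k\le K_0}\frac{u_k\cdot s}{1-w_k^*\cdot s}+u_0\cdot s+s^\top Cs=0,$$

with $C$ symmetric.

The hyperplanes $\{w_k^*\cdot s=1\}$ are distinct, so $u_k\cdot s$ must vanish on the $k$-th hyperplane. This hyperplane spans $\mathbb R^V$, so $u_k=0$. It follows that $u_0=0$ and $C=0$. ∎

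*Proof of Theorem 4.2.* Let $\hat W$ be the maximizer and let $\hat p=p_{\hat W}$.

**Step 1: consistency.** By Lemma 3.1, $\hat W$ eventually lies in a fixed compact set. The function $\log p_W(x)$ is non-positive and upper semicontinuous in $W$. By Lemma B.1, $\log p_*(x)\ge\log p_*(0)-|x|\log B$, so it is integrable at the truth.

Under these conditions, Wald's theorem [16, Theorem 5.14] states that $\hat W$ converges in probability to the set of maximizers of the expected log-likelihood. This set is $\{W:p_W=p_*\}$. By (2) and unique factorization of polynomials, it consists of the column permutations of $(W^*,0)$. We order the columns so that $\hat W\to(W^*,0)$.

**Step 2: the first-order limit.** Put

$$\eta=\Big(A-W^*,\ \alpha\sum_jy_j\Big),\qquad\sigma=(\sigma_0,\sigma_1),\qquad I=\operatorname{Cov}(\sigma).$$

The score of every extra column at the truth is $\alpha\sigma_1$. Since the $y_j$ are non-negative, $|W-(W^*,0)|$ is comparable to $|\eta|$. Thus, whenever $W\to(W^*,0)$ in probability,

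$$\langle\log p_W(x_d)-\log p_*(x_d)\rangle=\langle\sigma(x_d)\rangle\cdot\eta-\tfrac12\eta^\top I\eta+o_P(|\eta|^2). \tag{11}$$

The left side is non-negative at $\hat W$, and $I$ is positive definite. Hence $\hat\eta=O_P(D^{-1/2})$, which proves the first statement.

Let $(G_0,G_1,G_2)$ be the Gaussian limit of $\sqrt D\langle(\sigma_0,\sigma_1,\sigma_2)(x_d)\rangle$. Near zero, $\eta=(\eta_0,\eta_1)$ ranges over the convex cone $\{\eta_1\ge0\}$. By (11) and strong concavity, $\hat\eta$ is within $o_P(D^{-1/2})$ of the maximizer of the quadratic part on this cone. Therefore, jointly in distribution,

$$\sqrt D\,\hat\eta\to\eta^\infty=\operatorname*{argmax}_{\eta_1\ge0}\Big\{(G_0,G_1)\cdot\eta-\tfrac12\eta^\top I\eta\Big\}. \tag{12}$$

Define

$$Z=G_1-\operatorname{Cov}(\sigma_1,\sigma_0)\operatorname{Cov}(\sigma_0)^{-1}G_0. \tag{13}$$

This vector is non-degenerate by Lemma B.2. Maximizing (12) over $\eta_0$ first shows that $\eta_1^\infty=0$ if and only if $Z\le0$.

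**Step 3: the optimality conditions.** Let $T_r$ be the tensor with entries $\langle(\Delta_{v_1}\cdots\Delta_{v_r}\hat p/\hat p)(x_d)\rangle$. A Taylor expansion and the last claim of Lemma B.1 give

$$T_r=\langle\sigma_r(x_d)\rangle-\operatorname{Cov}(\sigma_r,\sigma)\,\hat\eta+o_P(D^{-1/2}),\qquad r=1,2,3.$$

In particular, these tensors are $O_P(D^{-1/2})$. On the event $Z\le0$, the limit of $\sqrt D\,T_1$ equals $Z$. The limit of $\sqrt D\,T_2$ is

$$Q=G_2-\operatorname{Cov}(\sigma_2,\sigma)\,\eta^\infty.$$

Given $(G_0,G_1)$, this is a non-degenerate Gaussian symmetric matrix. Its principal submatrices are thus almost surely non-singular, and it is negative definite with positive conditional probability.

It suffices to prove the remaining statements along a subsequence of any given subsequence. By tightness and Skorokhod's theorem, we may therefore assume that $\sqrt D(\hat W-(W^*,0))$ and $\sqrt D\,T_r$ for $r\le3$ converge almost surely.

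By Lemma B.1, each $\Delta_v$ has operator norm at most $B+1$ for the norm $\sup_x|f(x)|/\hat p(x)$. By (2), the derivative of $\hat p$ in the $v$-th entry of an extra column $y$ is $\alpha\Delta_v\sum_{r\ge0}(y\cdot\Delta)^r\hat p$. The gradient of the objective in $y$ is therefore $\alpha g(y)$, where

$$g(y)=T_1+T_2y+O\big(|T_3||y|^2+|y|^3\big)=T_1+T_2y+O(|y|/D). \tag{14}$$

Every extra column satisfies $g(y)\le0$, with equality on its support.

If all entries of $Z$ are negative, then eventually all entries of (14) are negative, and every extra column is zero. If $Z$ has a positive entry, then $\eta_1^\infty\ne0$ and eventually $\hat K_{\rm ML}>K_0$. One of these cases occurs almost surely. The first has positive probability, which is at most $\mathbb P(Z_1<0)=1/2$. This proves the second statement.

**Step 4: the effect of a zero column.** Consider the indices $D$ with $K_0<\hat K_{\rm ML}<K$. For these, $T_1=g(0)\le0$.

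Let $u$ be a limit point of $y/|y|$ for non-zero extra columns $y$. Multiplying (14) by $\sqrt D/|y|$ shows that $(Qu)_v\ge0$ on the support of $u$. These entries cannot all vanish, because the corresponding principal submatrix is non-singular. Hence $u^\top Qu>0$.

By compactness, there is a random $\delta>0$ such that for all large indices of this kind, every extra column satisfies

$$y^\top T_2y\ge\delta D^{-1/2}|y|^2. \tag{15}$$

If $Q$ is negative definite, no such $u$ exists. If in addition $Z$ has a positive entry, then eventually $\hat K_{\rm ML}=K$. This event has positive probability, which proves the third statement.

**Step 5: linear independence.** We show that (15) forces the non-zero extra columns to be linearly independent for large $D$. This proves the fourth statement.

Suppose that $\sum_j\gamma_jy_j=0$, normalized so that $\sum_j\gamma_j^2|y_j|^2=1$. Replace $y_j$ by $(1+t\gamma_j)y_j$. By (2), this changes $\hat p$ into $\prod_j(1-t\gamma_jE_j)^{-\alpha}\hat p$, where $E_j=\sum_{r\ge1}(y_j\cdot\Delta)^r$. With $E=\alpha\sum_j\gamma_jE_j$, the second derivative of the objective at $t=0$ is

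$$\Big\langle\frac{E^2\hat p}{\hat p}-\Big(\frac{E\hat p}{\hat p}\Big)^2\Big\rangle+\alpha\sum_j\gamma_j^2\Big\langle\frac{E_j^2\hat p}{\hat p}\Big\rangle,$$

with all functions evaluated at $x_d$.

The linear terms in $E$ cancel, so $E$ has norm $O(\sum_j|\gamma_j||y_j|^2)=O(D^{-1/2})$. The first average is thus $O(1/D)$. The second term equals $\alpha\sum_j\gamma_j^2y_j^\top T_2y_j+O(1/D)$. By (15), the second derivative is at least $\alpha\delta D^{-1/2}-O(1/D)>0$, which contradicts maximality. ∎

For $V=1$, on the event $Z>0$, the constraint in (12) is inactive. Then $Q$ is the residual of $G_2$ after regression on $(G_0,G_1)$, and each sign has conditional probability $1/2$. If $Q<0$, Step 4 gives $\hat K_{\rm ML}=K$. If $Q>0$, then (15) holds directly, and Step 5 gives $\hat K_{\rm ML}=K_0+1$. This proves the second example in Section 4.

## C Consistency of the variational estimator

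In this section, we first prove a deterministic statement and then derive Theorem 5.2 from it. The assumptions of that theorem are in force.

Write $\lambda_d=cW^*h_d^*$ and $L_d=|\lambda_d|$. Since $W^*$ is positive, both $c|h_d^*|$ and every entry of $\lambda_d$ are comparable to $L_d$. Call a document *regular* if

$$L_d\ge\log^2c\qquad\text{and}\qquad|x_d-\lambda_d|\le L_d^{2/3}.$$

**Lemma C.1.** *Consider a sequence of data sets with $c\to\infty$ and arbitrary $D$. Assume the following.*

- *(a) The averages $\big\langle\mathrm{KL}(x_d\|\lambda_d)+\sum_k(h^*_{kd}+|\log h^*_{kd}|)\big\rangle$ are bounded.*
- *(b) The averages $\big\langle(1+|x_d|)^2\,\mathbb 1_{d\text{ not regular}}\big\rangle$ tend to zero.*
- *(c) The empirical distribution of the $h_d^*$ converges weakly to a probability measure $\mu$, whose support spans $\mathbb R^{K_0}$ and contains every $h_d^*$.*

*Then eventually every minimizer of $\langle F_d\rangle$ has exactly $K_0$ non-zero columns.*

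*Proof.* It suffices to show that every subsequence of minimizers has a further subsequence with this property. We use that a Gamma factor with shape $\beta$ satisfies $e^{-1/\beta}\le\tilde h/\bar h\le1$.

**Step 1: an upper bound.** Since $\mathrm{KL}(x\|\lambda)\ge|x|-(e-1)|\lambda|$, assumption (a) gives $\langle|x_d|\rangle=O(c)$.

Consider the dictionary $(cW^*,0)$. For $k\le K_0$, let $q_{kd}$ have shape $c$ and mean $h^*_{kd}$. For the zero columns, let $q_{kd}=\pi$. The first term of (6) is then at most $\mathrm{KL}(x_d\|\lambda_d)+|x_d|/c$, and the terms $|w_k|(\bar h_{kd}-\tilde h_{kd})$ sum to $O(|h_d^*|)$. By (7) and (a), the minimizer therefore satisfies

$$\langle F_d\rangle\le\tfrac{K_0}2\log c+O(1). \tag{16}$$

**Step 2: at least $K_0$ columns are large.** From now on, $W$ and $q$ denote the minimizer. By Lemma 3.2, $W/c$ is bounded, so we may assume that $W/c\to U$. We claim that $W^*h$ lies in the cone generated by the columns of $U$ for every $h\in\operatorname{supp}\mu$.

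Fix an open ball around $h$. By (c), it eventually contains $h_d^*$ for at least a fraction $\tau>0$ of the documents. We have $\langle|\tilde h_d|\rangle\le K\alpha$. By (b), (16) and Markov's inequality, one of these documents is regular and satisfies

$$|\tilde h_d|\le2K\alpha/\tau,\qquad\mathrm{KL}(x_d\|W\tilde h_d)\le\sqrt c.$$

Divide the last inequality by $c$ and pass to a convergent subsequence. This gives $W^*h'=U\tilde h$ for some $\tilde h\ge0$ and some $h'$ in the closed ball. The cone is closed and the ball was arbitrary, so the claim follows.

By (c), $U$ has rank at least $K_0$. Hence at least $K_0$ columns of $W$ have norm of order $c$. The cone contains a positive vector, so no row of $U$ is zero.

**Step 3: the other columns are bounded.** At a fixed point, $\beta_{kd}=(1+|w_k|)\bar h_{kd}\ge\alpha$. Thus (7) gives

$$\mathrm{KL}(q_{kd}\|\pi)\ge\tfrac12\log(1+|w_k|)+\bar h_{kd}-(\alpha-\tfrac12)\log\bar h_{kd}-O(1).$$

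Since $\alpha\ge1/2$, the function $t-(\alpha-\frac12)\log t$ is bounded below. Comparison with (16) yields

$$\sum_k\log(1+|w_k|)\le K_0\log c+O(1).$$

Hence exactly $K_0$ columns are large, and all others are bounded.

Let $W_0$ consist of the large columns, with $W_0/c\to U_0$. By Step 2, $U_0$ has full column rank and the same column space as $W^*$. Write $W^*=U_0S$. Step 2 and (c) show that $Sh_d^*\ge0$ for every document.

**Step 4: all regular documents are fitted well.** Given $W$, the factors of document $d$ minimize $F_d$. For a regular document, compare them with the following choice. For the large columns, take shape $L_d$ and means $(Sh_d^*)_k+1/c$. For the bounded columns, take the prior.

Uniformly over regular documents, this choice gives the reconstruction

$$\big(1+O(1/L_d)\big)\,W_0Sh_d^*+O(1)=\lambda_d+o(L_d).$$

Its divergence from $x_d$ is therefore $o(L_d)$. By (7), the remaining terms of (6) are $O(\log L_d+L_d/c+\log c)$, which is $o(L_d)$ because $L_d\ge\log^2c$.

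The minimizer thus satisfies $\mathrm{KL}(x_d\|W\tilde h_d)=o(L_d)$. Every entry of $x_d$ is of order $L_d$, so $R_{vd}\to1$ uniformly over regular documents.

**Step 5: the bounded columns vanish.** For every document and every $k$, Lemma 3.2 gives

$$\frac{e^{\psi(\alpha)}}{1+|w_k|}\le\tilde h_{kd}\le\alpha+|x_d|.$$

The left side is at least a constant times $1/c$, and every row sum of $W$ is of order $c$. Hence all entries of $W\tilde H$ are bounded away from zero, and $\tilde h_{kd}R_{vd}=O((1+|x_d|)^2)$.

Suppose that a bounded column has an entry $w_{vk}>0$ along a subsequence. By (8), Step 4, assumption (b) and inequality (9),

$$\alpha=\langle\tilde h_{kd}R_{vd}\rangle\le(1+o(1))\,\alpha\Big(1-\frac1{(2\alpha+1)(1+|w_k|)}\Big)+o(1).$$

This is impossible, because $|w_k|$ is bounded. ∎

*Proof of Theorem 5.2.* We first bound the expectations of the quantities averaged in (a) and (b).

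For Poisson counts, $\mathbb E\,\mathrm{KL}(x\|\lambda)\le\mathbb E\sum_v(x_v-\lambda_v)^2/\lambda_v=V$. The expectation in (a) is thus bounded uniformly in $c$.

The expectation in (b) tends to zero. Indeed, the event $L_d<\log^2c$ has probability $O((\log^2c/c)^\alpha)$, and on it the conditional mean of $(1+|x_d|)^2$ is $O(\log^4c)$. Given $L_d\ge\log^2c$, a Chernoff bound and the Cauchy–Schwarz inequality bound the contribution by $O(L_d^2\exp(-\delta L_d^{1/3}))$ for a constant $\delta>0$. This tends to zero uniformly.

Suppose that the first claim fails. Then there are $c_i\to\infty$ and $D_i\ge K_0$ with $\mathbb P(\hat K_{\rm VB}\ne K_0)\ge2\tau>0$. We may assume that $D_i$ is constant or tends to infinity. Generate all data sets from one sequence $h_1^*,h_2^*,\dots$. Then (c) holds almost surely, with $\mu$ the fixed empirical distribution in the first case and the prior in the second. Along a further subsequence, (b) holds almost surely.

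By Markov's inequality, there is a constant that bounds the average in (a) with probability at least $1-\tau$ for each $i$. By the reverse Fatou lemma, with probability at least $\tau$, infinitely many data sets satisfy this bound and have $\hat K_{\rm VB}\ne K_0$. This contradicts Lemma C.1.

Suppose that the second claim fails. Then there are $c_i\to\infty$ such that for each $i$, with positive probability, $\hat K_{\rm VB}\ne K_0$ for infinitely many $D$. By the strong law of large numbers, we can choose one such data set for each $i$ with two further properties:

- The averages in (a) and (b) are within $1/i$ of their expectations.
- The empirical distribution of the $h_d^*$ is within $1/i$ of the prior, in a metric for weak convergence.

This sequence satisfies (a), (b) and (c), again contradicting Lemma C.1. ∎
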